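# Correct Sign Constraints Can Slow Pegasos and SDCA Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about the signs of a linear predictor's weights can be enforced by resetting wrongly signed weights to zero after every update. Kato, Kobayashi and Sano proved that Pegasos and SDCA keep their worst-case guarantees when this sign correction step is added. We show that the guarantee cannot be extended to individual data sets, even when the unconstrained solution already has the prescribed signs. We construct a support vector machine with four examples and four features on which sign-constrained Pegasos needs $\Omega(1/(\lambda\epsilon))$ iterations. With full batches, this holds even if the step sizes and averaging weights are chosen in hindsight. Without the correction, the iteration count on the same data is polylogarithmic in $1/\epsilon$. A variant gives one fixed data set on which full-batch Pegasos converges linearly, while the corrected method cannot beat the rate $1/T^2$. Three examples suffice for a similar exponential gap between SDCA and its sign-constrained version.

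## 1 Introduction

A linear support vector machine with examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ is trained by minimizing

$$
P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n(r_i(w))_+,\qquad r_i(w):=1-\langle v_i,w\rangle,\quad v_i:=y_ix_i. \tag{1}
$$

Kato et al. (2017) prescribed the signs of some entries of $w$. They added a sign correction step to Pegasos (Shalev-Shwartz et al., 2011) and to SDCA (Shalev-Shwartz and Zhang, 2013). The resulting methods, SC-Pega and SC-SDCA, reach accuracy $\epsilon$ in $\tilde O(1/(\lambda\epsilon))$ iterations, which is also the bound for the original methods. Further upper bounds were given by Tajima et al. (2021) and Takada et al. (2024).

In this paper we ask whether the corrected method is nearly as fast as the original *on the same data*. We consider the most favorable case, in which the unconstrained minimizer satisfies the constraints. Both methods then have the same target, and no correction ever increases the distance to it. Nevertheless, the correction alone can force the worst-case iteration count.

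Classical lower bounds do not answer this question. For exact subgradients, the $\Omega(1/(\lambda\epsilon))$ bound needs a dimension that grows with the number of iterations (Nemirovski and Yudin, 1983). The stochastic bounds of Agarwal et al. (2012) rely on the algorithm not knowing the instance. Logarithmic losses are known for standard step sizes (Rakhlin et al., 2012; Harvey et al., 2019), recently even for the projected method in dimension one (Beretta et al., 2026). Zhu et al. (2026) bound the error on the convex hull of the iterates for prescribed families of step sizes.

The closest earlier observations concern the interaction of projection with noise. Duchi and Ruan (2021) showed that projected stochastic gradient methods fail to identify active constraints. Flammarion and Bach (2017) noted that averaged projected SGD with a constant step size need not converge on a quadratic. Our main example needs neither noise nor an active constraint, and it is fixed before the step sizes are chosen. We know of no earlier lower bound of this form that matches the worst-case rate in constant dimension.

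We obtain the following results.

- On a data set with $n=d=4$, SC-Pega needs $\Omega(1/(\lambda\epsilon))$ iterations, whereas Pegasos needs $\lambda^{-1}\operatorname{polylog}(1/(\lambda\epsilon))$. Each method is given its best step-size schedule, and every mini-batch size is covered.
- On a data set independent of $\epsilon$, the correction changes the best attainable full-batch rate from linear to $\Omega(1/T^2)$.
- On a data set with $n=d=3$, SC-SDCA needs $\Omega(1/(\lambda\epsilon))$ iterations, whereas SDCA needs $O(\lambda^{-1}\log(1/\epsilon))$.

## 2 Problem Setting

Only non-negativity constraints are needed, so the feasible region is

$$
\mathcal S:=\{w\in\mathbb R^d\mid w_h\ge0\text{ for }h\in\mathcal I_+\}.
$$

The sign correction step is the projection $\Pi_{\mathcal S}$, which replaces $w_h$ by $(w_h)_+$ for $h\in\mathcal I_+$.

We write $w^\star$ for the *unconstrained* minimizer of (1). The constraints are **correct** if $w^\star\in\mathcal S$, and **strictly correct** if $w^\star$ is interior to $\mathcal S$. A point $w$ is **$\epsilon$-accurate** if $P(w)-P(w^\star)\le\epsilon$. A data set is specified by the vectors $v_i$, so its labels may be chosen freely.

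**Assumption 2.1.** Throughout, $0<\lambda\le10^{-3}$ and $0<\epsilon\le10^{-6}$.

All our examples have $\|x_i\|\le3$. Multiplying the features by $s$ and $\lambda$ by $s^2$ gives an equivalent problem, so for features of norm at most $R$ one may read $R^2/\lambda$ in place of $1/\lambda$. Asymptotic notation hides only absolute constants, which we have not optimized.

**Table 1.** Iterations needed for accuracy $\epsilon$, with $\ell:=\log(1/(\lambda\epsilon))$. Each row compares two methods on the same data.

| Method | Constraints | Without correction | With correction |
|---|---|---|---|
| Pegasos, any mini-batch size | strictly correct | $O(\ell/\lambda+\ell^2)$ | $\Theta(1/(\lambda\epsilon))$ |
| Pegasos, full batch, data independent of $\epsilon$ | correct | $O(\lambda^{-1}\log(1/\epsilon))$ | $\Omega(1/(\lambda\sqrt\epsilon))$ |
| SDCA | strictly correct | $O(\lambda^{-1}\log(1/\epsilon))$ | $\Theta(1/(\lambda\epsilon))$ |

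## 3 Sign-Constrained Pegasos

SC-Pega starts at $w^1:=0$. At iteration $t$ it draws a uniformly random set $\mathcal A_t$ of $k$ examples and computes

$$
\begin{aligned}
g^t&:=\frac1k\sum_{i\in\mathcal A_t}\mathbf 1[r_i(w^t)>0]\,v_i, & w^{t+1/3}&:=(1-\lambda\eta_t)w^t+\eta_tg^t,\\
w^{t+2/3}&:=\Pi_{\mathcal S}(w^{t+1/3}), & w^{t+1}&:=s_tw^{t+2/3}.
\end{aligned} \tag{2}
$$

Here $s_t:=\min\{1,1/(\sqrt\lambda\|w^{t+2/3}\|)\}$ if the optional projection onto a ball is used, and $s_t:=1$ otherwise. Pegasos is (2) with $\Pi_{\mathcal S}$ omitted. We call example $i$ *active* at $w$ if $r_i(w)>0$.

Kato et al. take $\eta_t=1/(\lambda t)$ and return the uniform average. We allow every $\eta_t\in[0,1/\lambda]$, the range in which the shrinkage factor $1-\lambda\eta_t$ is non-negative. The output may be any point of

$$
\mathcal H_T:=\operatorname{conv}\{w^1,\dots,w^{T+1}\}.
$$

The hard data set $\mathcal D(\sigma,\delta)$ has $n=d=4$ and $\mathcal I_+=\{1,2\}$. Its parameters are a scale $0<\sigma\le1/100$ and a slack $0\le\delta\le\sigma/32$. Set

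$$
\theta:=\sqrt{\lambda\sigma},\qquad c:=\sqrt{1-\theta^2},\qquad Z:=\frac{\theta}{32\lambda},\qquad \kappa:=\frac{\delta+\theta Z}{2c}.
$$

Then $\theta Z=\sigma/32$, $\lambda Z^2=\sigma/1024$ and $0<\kappa\le\sigma/30$. With $f:=(e_1+e_2)/\sqrt2$, the vectors

$$
e_3,\qquad q:=(e_1-e_2)/\sqrt2,\qquad p:=cf+\theta e_4,\qquad \zeta:=-\theta f+ce_4
$$

form an orthonormal basis. The examples are

$$
\begin{aligned}
v_1&:=(1+\kappa)e_3-\tfrac12p,\qquad v_2:=(1-\kappa)e_3+\tfrac12p,\qquad v_3:=e_3-\tfrac52q,\\
v_4&:=-\tfrac14(v_1+3v_2+2v_3)+\tfrac\theta8\zeta=-\tfrac{3-\kappa}2e_3-\tfrac14p+\tfrac54q+\tfrac\theta8\zeta .
\end{aligned} \tag{3}
$$

The unconstrained minimizer is $w^\star=e_3+2\kappa p+Z\zeta$. Indeed, let $z(w):=\langle\zeta,w\rangle$, and let $D(w)$ be the distance from $w$ to the line $w^\star+\mathbb R\zeta$. Subsection A.3 shows that

$$
P(w)-P(w^\star)\ge\frac\lambda2(z(w)-Z)^2+\frac{D(w)}{25}\qquad\text{for all }w\in\mathbb R^4, \tag{4}
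$$

with equality when $D(w)=0$ and $|z(w)|\le4Z$. Since $w^\star_1=w^\star_2=\delta/\sqrt2$, the constraints are correct, and strictly so if $\delta>0$.

Thus $P$ has a sharp valley with a nearly flat floor. Pegasos can travel along the valley with long steps and then damp the oscillation with short ones. The floor, however, runs close to the faces $w_1=0$ and $w_2=0$, and every sign correction pushes the iterate backward along it. The third example prevents the method from first moving to a safe distance: a full-batch step that would do so hits one of the two faces unless it is very short.

**Theorem 1.** Run SC-Pega on $\mathcal D(\sigma,\delta)$ with $k=n$, with or without the ball, and with any step sizes $\eta_t\in[0,1/\lambda]$. If $\delta\le\sigma/(32(1+4\lambda\sigma T))$, then every $w\in\mathcal H_T$ satisfies

$$
P(w)-P(w^\star)\ge\frac{\sigma}{5000\,(1+4\lambda\sigma T)^2}.
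$$

The proof is in Subsection A.1. Since the theorem covers all sequences of step sizes in this range, it includes line searches and rules that know $w^\star$. Two choices of parameters are of interest.

- On $\mathcal D(1/100,0)$, the error is $\Omega((1+\lambda T)^{-2})$ for all $T$.
- On $\mathcal D_\epsilon:=\mathcal D(\sigma,\sigma/64)$ with $\sigma:=10^4\epsilon$, the constraints are strictly correct. Here $\mathcal H_T$ contains no $\epsilon$-accurate point for $T\le10^{-6}/(\lambda\epsilon)$.

The second conclusion extends to random mini-batches.

**Theorem 2.** Run SC-Pega on $\mathcal D_\epsilon$ with any mini-batch size, and let $1\le T\le10^{-6}/(\lambda\epsilon)$.

**(a)** Suppose that the step sizes are non-random and the ball is not used. Then every average $\tilde w\in\mathcal H_T$ with non-random weights satisfies $\mathbb E[P(\tilde w)]-P(w^\star)>\epsilon$.

**(b)** Let $\eta_t$ depend arbitrarily on the data and on $\mathcal A_1,\dots,\mathcal A_{t-1}$. Suppose either that $\lambda\eta_t\le\bar\tau$ always, or that the ball is used and $\bar\tau:=36\sqrt\lambda$. Then $\mathcal H_T$ contains an $\epsilon$-accurate point with probability at most $2T\exp(-10^{-5}/\bar\tau)$.

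The proof is in Subsection A.4. Part (b) is informative when $\log T$ is small compared with $1/\bar\tau$. For instance, take $\lambda=\epsilon\to0$ and use the ball. Then $\|w^\star\|^2\le11$, and every adaptive rule needs $\Omega(1/\epsilon^2)$ iterations with probability tending to one.

These bounds match Theorem 1 of Kato et al. up to its logarithm. The steps $\eta_t=2/(\lambda(t+1))$ with weights proportional to $t$ give expected error $O(1/(\lambda T))$ (Lacoste-Julien et al., 2012), so the order $1/(\lambda\epsilon)$ is exact.

The next theorem shows that the correction is responsible for this cost.

**Theorem 3.** For Pegasos without sign correction, with or without the ball, there are step-size schedules depending only on $\lambda$ and $\epsilon$ with the following properties.

**(a)** On every $\mathcal D(\sigma,\delta)$ with $k=n$, the last iterate is $\epsilon$-accurate after $O(\lambda^{-1}\log(1/\epsilon))$ iterations.

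**(b)** On $\mathcal D_\epsilon$ with any $k$, the last iterate has expected error at most $\epsilon$ after $O(\ell/\lambda+\ell^2)$ iterations, where $\ell=\log(1/(\lambda\epsilon))$.

The proof is in Subsection A.5. It uses geometric step decay, a standard tool for sharp functions (Goffin, 1977; Davis et al., 2019).

## 4 Sign-Constrained SDCA

SC-SDCA keeps an uncorrected vector $\bar w$ and corrects only a copy of it. We rescale the dual variables so that $\bar w=\sum_i\alpha_iv_i$. For the hinge loss, the algorithm starts at $\alpha=0$, draws $i$ uniformly at each iteration, and sets

$$
\alpha_i\leftarrow\operatorname{Clip}_{[0,1/(\lambda n)]}\Bigl(\alpha_i+\frac{r_i(w)}{\|v_i\|^2}\Bigr),\qquad w\leftarrow\Pi_{\mathcal S}(\bar w). \tag{5}
$$

SDCA uses $w\leftarrow\bar w$ instead. In this section $w^t$ denotes the vector after $t$ iterations.

The correction now discards nothing, but it can hide the feature that distinguishes two examples. Let $n=d=3$, $\mathcal I_+=\{2\}$, $\beta:=\sqrt{3\lambda}$ and $\omega:=50\epsilon$, and take

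$$
v_1:=\frac{\beta}{1-\omega}(1,-1,0),\qquad v_2:=(\beta,\beta,1),\qquad v_3:=(\beta,\beta,-1). \tag{6}
$$

**Theorem 4.** On the data set (6), the constraint is strictly correct, and the following hold.

**(a)** SDCA satisfies $\mathbb E[P(w^T)]-P(w^\star)\le2e^{-3\lambda T}$ for all $T$.

**(b)** Run SC-SDCA for $T\le10^{-6}/(\lambda\epsilon)$ iterations. With probability at least $1/6$, every convex combination of $w^0,\dots,w^T$ has error at least $7\epsilon$. In particular, every averaging rule has expected error greater than $\epsilon$.

The proof is in Subsection A.6. Part (b) matches the $O(1/(\lambda\epsilon))$ bound in Theorem 2 of Kato et al. The mechanism resembles the stagnation of linearized Bregman iterations (Osher et al., 2010) and the stalling of Dykstra's algorithm (Bauschke et al., 2020). Here the stall has the full worst-case length, and it disappears when a redundant constraint is removed.

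## 5 Conclusions

For the hinge loss, the $1/(\lambda\epsilon)$ dependence in both convergence theorems of Kato et al. is unavoidable. It is attained on data sets of constant size where the signs are strictly correct and the uncorrected methods are exponentially faster as a function of the accuracy. Tuning the step sizes or the averaging does not repair SC-Pega.

The lower bounds concern the iterations (2) and (5), and use the Pegasos convention that an example is either fully active or inactive. They do not cover momentum or coordinate-wise step sizes.

## A Proofs and Derivations

In Subsections A.1–A.5 we write $\tau_t:=\lambda\eta_t\in[0,1]$, $\mu(w):=\langle p,w\rangle$ and $m(w):=\langle f,w\rangle$. The definitions give

$$
m=c\mu-\theta z,\qquad \mu=cm+\theta w_4. \tag{7}
$$

The symbol $\mathbb E_t$ denotes expectation over $\mathcal A_t$ given the past.

### A.1 Proof of Theorem 1

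For $a\in(0,1]$, put $\chi:=a\theta/2=16\lambda aZ$ and define the affine function

$$
K_a(w):=z(w)+\chi\mu(w)-(1-a)Z.
$$

It satisfies $K_a(0)\le0$, $K_a(w^\star)\ge aZ$ and $\|\nabla K_a\|^2=1+\chi^2\le1.01$. Since $P$ is $\lambda$-strongly convex, for $0\le b\le1$ we have

$$
K_a(w)\le(1-b)aZ\quad\Longrightarrow\quad P(w)-P(w^\star)\ge\frac{\lambda(baZ)^2}{2.02}\ge\frac{a^2b^2\sigma}{2100}. \tag{8}
$$

The next lemma bounds the gain in $K_a$ by a quantity that does not depend on the step size. It is proved in Subsection A.2.

**Lemma A.1.** Let $\mathcal B:=\{w\mid r_1(w)\le0<r_2(w)\}$. Every iteration of SC-Pega satisfies

$$
\mathbb E_t[K_a(w^{t+2/3})]\le(1-\tau_t)K_a(w^t)+\chi\,m(w^t)\,\mathbf 1[w^t\in\mathcal B]. \tag{9}
$$

Moreover, if $w^t\in\mathcal B$, then

$$
\mu(w^t)\le2\kappa,\qquad m(w^t)\le\delta+\theta(Z-z(w^t)),\qquad m(w^t)\le0.6\sigma. \tag{10}
$$

Take $a:=1/(1+4\lambda\sigma T)$, so that $\delta\le a\sigma/32$ and $a\lambda\sigma T\le1/4$. Since $k=n$, inequality (9) holds without the expectation. There are two cases.

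If $K_a(w^t)<0$, then (9) and (10) give

$$
K_a(w^{t+2/3})\le0.6\sigma\chi=9.6\lambda\sigma\,aZ\le aZ/100.
$$

If $K_a(w^t)\ge0$, then $K_a$ can increase only when $w^t\in\mathcal B$. In that case $z(w^t)\ge(1-a)Z-2\kappa\chi$, and hence

$$
m(w^t)\le\delta+a\theta Z+2\kappa\theta\chi\le\frac{a\sigma}{16}+a\lambda\sigma\kappa\le\frac{a\sigma}{15}.
$$

The increase is therefore at most $\chi a\sigma/15=\frac{16}{15}a\lambda\sigma\cdot aZ$.

Finally, $K_a(sw)\le\max\{K_a(w),0\}$ for $s\in[0,1]$, because $K_a$ is affine and $K_a(0)\le0$. By induction, for all $t\le T+1$,

$$
K_a(w^t)\le\Bigl(\frac1{100}+\frac{16}{15}a\lambda\sigma T\Bigr)aZ\le\frac{aZ}3.
$$

This bound extends to $\mathcal H_T$, and (8) with $b=2/3$ proves the theorem. ∎

### A.2 Proof of Lemma A.1

Write $w=w^t$, $\eta=\eta_t$ and $\tau=\tau_t$. Note that $w\in\mathcal S$.

**Proof of (10).** The fourth coordinate of every $v_i$ is at most $\theta/2$ in absolute value, and the sign correction does not change this coordinate. Induction in (2) gives $|w_4|\le\theta/(2\lambda)$, that is, $\theta|w_4|\le\sigma/2$.

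Let $w\in\mathcal B$. By (3),

$$
\mu-2\kappa=(1-\kappa)r_1-(1+\kappa)r_2\le0.
$$

The two identities in (7) now give

$$
m\le2c\kappa-\theta z=\delta+\theta(Z-z),\qquad m\le\frac{2\kappa+\sigma/2}{c}\le0.6\sigma.
$$

**Example 4 is active when $w\in\mathcal B$.** Since $w_1,w_2\ge0$, we have $|\langle q,w\rangle|\le m\le0.6\sigma$. By (7), $\mu\ge-\sigma/2$ and $\theta z=c\mu-m\le\sigma$. Also, $r_1\le0$ gives $(1+\kappa)w_3\ge1+\mu/2>0$. Therefore

$$
r_4=1+\tfrac{3-\kappa}2w_3+\tfrac14\mu-\tfrac54\langle q,w\rangle-\tfrac18\theta z\ge1-\sigma>0.
$$

**Proof of (9).** The inner products of $\nabla K_a=\zeta+\chi p$ with $v_1,\dots,v_4$ are

$$
-\chi/2,\qquad \chi/2,\qquad 0,\qquad (1-a)\theta/8=4\lambda(1-a)Z. \tag{11}
$$

The mean direction is $\bar g:=\mathbb E_t[g^t]=\frac14\sum_i\mathbf 1[r_i>0]v_i$. The first two examples make a positive net contribution to $\langle\nabla K_a,\bar g\rangle$ only on $\mathcal B$. Thus

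$$
\eta\langle\nabla K_a,\bar g\rangle\le\tau(1-a)Z+\frac{\eta\chi}8\mathbf 1[w\in\mathcal B].
$$

Since $K_a((1-\tau)w)=(1-\tau)K_a(w)-\tau(1-a)Z$, it follows that

$$
\mathbb E_t[K_a(w^{t+1/3})]\le(1-\tau)K_a(w)+\frac{\eta\chi}8\mathbf 1[w\in\mathcal B]. \tag{12}
$$

The sign correction adds $C_1e_1+C_2e_2$, where $C_h:=(-w_h^{t+1/3})_+$. For $h=1,2$,

$$
-\frac{\theta}{\sqrt2}\le\langle\nabla K_a,e_h\rangle=\frac{c\chi-\theta}{\sqrt2}\le-\frac{\chi}{\sqrt2}. \tag{13}
$$

The correction therefore never increases $K_a$, which proves (9) outside $\mathcal B$.

On $\mathcal B$ we have $\bar g=\frac14(v_2+v_4+\mathbf 1[r_3>0]v_3)$. Whether or not example 3 is active, $|\langle q,\bar g\rangle|=5/16$ and $\langle f,\bar g\rangle\le1/16$. Hence some $h\in\{1,2\}$ has $\bar g_h\le-1/(4\sqrt2)$. Since $0\le w_h\le\sqrt2\,m$,

$$
\mathbb E_t[C_h]\ge-\eta\bar g_h-w_h\ge\frac{\eta}{4\sqrt2}-\sqrt2\,m.
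$$

By (13), the correction lowers $K_a$ by at least $\chi(\eta/8-m)$ in expectation. Subtracting this from (12) cancels the term $\eta\chi/8$ and leaves (9). ∎

### A.3 Derivation of (4)

Let $w^\star:=e_3+2\kappa p+Z\zeta$. Substitution gives $r_i(w^\star)=0$ for $i\le3$. By (3),

$$
r_4=\tfrac52-\tfrac14(r_1+3r_2+2r_3)-\tfrac18\theta z.
$$

We use $(r_4)_+\ge r_4$, together with $(r)_+-br\ge|r|/4$ for $b\in[\frac14,\frac34]$. Writing $N:=|r_1|+|r_2|+|r_3|$, we obtain

$$
P(w)\ge\frac\lambda2\|w\|^2+\frac58-\lambda Zz+\frac N{16}.
$$

Equality holds if $D(w)=0$ and $|z|\le4Z$, because then $N=0$ and $r_4>0$. In particular, it holds at $w^\star$. The component of $w^\star$ orthogonal to $\zeta$ has norm at most $1.01$, so

$$
P(w)-P(w^\star)\ge\frac\lambda2(z-Z)^2-1.01\lambda D(w)+\frac N{16},
$$

with the same equality case.

For $i\le3$ we have $r_i=-\langle v_i,w-w^\star\rangle$. Moreover,

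$$
e_3=\tfrac12(v_1+v_2),\qquad p=v_2-v_1+2\kappa e_3,\qquad q=\tfrac25(e_3-v_3).
$$

The components of $w-w^\star$ along these three vectors are therefore at most $N/2$, $(1+\kappa)N$ and $2N/5$ in absolute value. Hence $D(w)\le1.2N$. Since $1/19.2-1.01\lambda\ge1/25$, inequality (4) follows. ∎

### A.4 Proof of Theorem 2

Let $j:=K_1/Z$, which is a linear function. By (8) with $a=1$ and $b=1/2$, a point with $j\le1/2$ has error at least $\sigma/8400>\epsilon$. Lemma A.1 and the bound on $T$ give

$$
\mathbb E_t[j(w^{t+2/3})]\le(1-\tau_t)j(w^t)+10\lambda\sigma,\qquad 10\lambda\sigma T\le\tfrac1{10}. \tag{14}
$$

**Proof of (a).** The $\tau_t$ are non-random, so (14) gives $\mathbb E[j(w^t)]\le1/10$ for $t\le T+1$. Hence $j(\mathbb E[\tilde w])\le1/10$. By Jensen's inequality, $\mathbb E[P(\tilde w)]\ge P(\mathbb E[\tilde w])>P(w^\star)+\epsilon$.

**Proof of (b).** We may assume $\bar\tau\le1/100$, since otherwise the stated bound exceeds one. We have $C_1+C_2\le\eta_t(|g^t_1|+|g^t_2|)\le3\sqrt2\,\eta_t$. With (11) and (13), this gives

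$$
-104\tau_t\le j(w^{t+2/3})-(1-\tau_t)j(w^t)\le8\tau_t. \tag{15}
$$

Call step $t$ *short* if $\tau_t\le\bar\tau$, and *long* otherwise. This is decided before $\mathcal A_t$ is drawn. We claim that every long step satisfies

$$
j(w^{t+1})\le\max\{j(w^t),1/5\}. \tag{16}
$$

A long step occurs only when the ball is used and $\eta_t>36/\sqrt\lambda$, so that $\|w^t\|\le\eta_t/36$. If no sampled example is active, then $w^{t+1}=(1-\tau_t)w^t$ and (16) holds.

Otherwise $|g_3^t|\ge1/9$, because every non-empty subset of the four numbers $1+\kappa,\ 1-\kappa,\ 1,\ -(3-\kappa)/2$ has a sum of absolute value at least $4/9$. Thus $\|w^{t+2/3}\|\ge\eta_t/12$, which gives $s_t\le1/3$ and $s_t\tau_t\le\bar\tau/3$. By (15), $j(w^{t+1})\le((j(w^t))_++8\bar\tau)/3$, and (16) follows.

Put $\xi_t:=j(w^{t+2/3})-\mathbb E_t[j(w^{t+2/3})]$. Define $X_t:=\xi_t-\tau_t/5$ for short steps and $X_t:=0$ for long steps. Let $\Lambda:=1/(8000\bar\tau)$. For a short step, Hoeffding's lemma and (15) give

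$$
\mathbb E_t[e^{\Lambda X_t}]\le\exp\bigl(1568\Lambda^2\tau_t^2-\Lambda\tau_t/5\bigr)\le1.
$$

Fix $t_0$. By the maximal inequality for non-negative supermartingales, the sums $\sum_{u=t_0+1}^{t-1}X_u$ exceed $1/10$ for some $t$ with probability at most $e^{-\Lambda/10}$.

Now suppose that $\mathcal H_T$ contains an $\epsilon$-accurate point. Then $j(w^t)>1/2$ for some $t\le T+1$. Let $t_0$ be the last time before $t$ with $j(w^{t_0})\le1/5$. Step $t_0$ is short by (16), so (15) gives $j(w^{t_0+1})\le0.28$.

For $t_0<u<t$, both $j(w^u)$ and $j(w^{u+1})$ exceed $1/5$. In particular, the factor $s_u$ does not increase $j$. Then (14) and (16) give

$$
j(w^{u+1})\le j(w^u)+X_u+10\lambda\sigma.
$$

Summing yields $\sum_{u=t_0+1}^{t-1}X_u>0.5-0.28-0.1>1/10$. A union bound over $t_0\le T$ finishes the proof. ∎

### A.5 Proof of Theorem 3

We analyze the run without the ball and then check that the ball does not act.

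By induction, $\|w^t\|\le3/\lambda$ and $0\le z(w^t)\le4Z$. Hence $G^t:=\lambda w^t-g^t$ has norm at most $6$. Its conditional mean is a subgradient of $P$ at $w^t$.

Let $\Delta^t$ be the component of $w^t-w^\star$ orthogonal to $\zeta$, and let $D_t:=\|\Delta^t\|$. Applying (4) at $w^t$, and its equality case at $w^t-\Delta^t$, gives

$$
D_t/25\le P(w^t)-P(w^t-\Delta^t)\le\langle\mathbb E_t[G^t],\Delta^t\rangle\le6D_t.
$$

Consequently,

$$
P(w^t)-P(w^\star)\le6D_t+\frac\lambda2(z(w^t)-Z)^2. \tag{17}
$$

**A phase with constant step size $\eta$.** We have

$$
|D_{t+1}-D_t|\le6\eta,\qquad \mathbb E_t[D_{t+1}^2]\le D_t^2-\frac{2\eta D_t}{25}+36\eta^2.
$$

If $D_t\ge900\eta$, it follows that $\mathbb E_t[D_{t+1}]\le D_t-\eta/50$. We claim that after $N$ steps from a point at distance $D_{\rm in}$,

$$
D\le(D_{\rm in}-N\eta/100)_++M\eta. \tag{18}
$$

For $k=n$ this holds surely with $M=906$, since $D_{t+1}\le\max\{D_t-\eta/50,\,906\eta\}$.

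For general $k$ we use the exponential drift argument of Hajek (1982). Let $\gamma:=1/1800$ and $Y_t:=e^{\gamma D_t/\eta}$. Applying Hoeffding's lemma when $D_t\ge900\eta$, and the bound $D_{t+1}\le906\eta$ otherwise, gives

$$
\mathbb E_t[Y_{t+1}]\le e^{-\gamma/100}Y_t+2.
$$

After $N$ steps, $\mathbb E[Y]\le e^{-\gamma N/100}Y_{\rm in}+O(1)$. By Markov's inequality, for each $N$ and each $\pi\le1/2$, inequality (18) holds with probability at least $1-\pi$, where $906\le M=O(\log(1/\pi))$.

**The schedule.** Let $Q:=\log(1/\epsilon)$ in (a) and $Q:=4$ in (b). Phase 0 takes $\lceil Q/(\lambda\bar\eta)\rceil$ steps of size $\bar\eta:=1/(10M)$. For $i=1,\dots,I:=\lceil\log_2(3/\epsilon)\rceil$, phase $i$ takes $\lceil200M\rceil$ steps of size $2^{-i}\bar\eta$. The total number of steps is $T=O(MQ/\lambda+MI)$.

Let $\mathcal E$ be the event that (18) holds at every step of every phase. We have $D_1\le1.01$. On $\mathcal E$, therefore, $D_t\le1.11$ throughout, and phase $i$ ends with $D\le2^{-i}/10$. In particular, $6D_{T+1}\le\epsilon/5$. Since $\|v_4\|\le2$, on $\mathcal E$ we also have

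$$
r_4(w^t)\ge\tfrac52-\tfrac{\sigma}{64}-2.22>0,\qquad \|w^t\|^2\le2.12^2+16Z^2\le1/\lambda.
$$

Thus on $\mathcal E$ example 4 is always active, and the runs with and without the ball coincide.

**Progress along the valley.** On $\mathcal E$, $z(w^t)$ equals the process

$$
\hat z_1=0,\qquad \hat z_{t+1}=(1-\tau_t)\hat z_t+\tau_t\cdot\frac{4Z}{k}\mathbf 1[4\in\mathcal A_t].
$$

The random factor multiplying $\tau_t$ has mean $Z$ and variance at most $3Z^2$. The variance is zero when $k=n$. It follows that

$$
\mathbb E[(\hat z_{T+1}-Z)^2]\le Z^2(e^{-Q}+3\lambda\bar\eta),
$$

where the last term is absent when $k=n$. Since $\lambda Z^2=\sigma/1024$, we get $\frac\lambda2\mathbb E[(\hat z_{T+1}-Z)^2]\le\epsilon/10$ in both (a) and (b).

In (a) the event $\mathcal E$ is certain, so (17) proves the claim.

In (b) the error is always at most $14/\lambda$, because $\|w^t\|\le3/\lambda$ with or without the ball. The complement of $\mathcal E$ thus contributes at most $14T\pi/\lambda$ to the expected error. Take $\pi=(\lambda\epsilon)^C$ with a sufficiently large absolute constant $C$. This contribution is then below $\epsilon/2$, and $M=O(\ell)$. ∎

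### A.6 Proof of Theorem 4

The upper clipping level in (5) is $1/(\lambda n)=\beta^{-2}$. The point

$$
w^\star:=\frac1\beta\Bigl(1-\frac\omega2,\ \frac\omega2,\ 0\Bigr)=\frac{(1-\omega)^2}{2\beta^2}v_1+\frac1{4\beta^2}(v_2+v_3)
$$

has $r_1=r_2=r_3=0$, and its coefficients lie in $[0,\beta^{-2}]$. Hence $0\in\partial P(w^\star)$. We have $w_2^\star>0$ and $P(w^\star)=(1-\omega+\omega^2/2)/6$.

Introduce

$$
A:=\frac{\beta^2\alpha_1}{1-\omega},\qquad B:=\beta^2(\alpha_2+\alpha_3),\qquad U:=\alpha_2-\alpha_3,
$$

so that $\bar w=((A+B)/\beta,\ (B-A)/\beta,\ U)$.

**Proof of (a).** The vector $v_1$ is orthogonal to $v_2$ and $v_3$. The first draw of example 1 therefore sets $A=(1-\omega)/2$ and $r_1=0$ permanently.

A draw of example 2 raises $\alpha_2$ by $\Delta=r_2/(1+2\beta^2)$. It sets $r_2$ to zero and raises $r_3$ by $(1-2\beta^2)\Delta$. Example 3 is symmetric. Thus $r_2$ and $r_3$ stay non-negative. Their sum is $\Sigma:=2-4B$, so $B\le1/2$ and no clipping occurs. One step gives

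$$
\mathbb E[\Sigma']=\Bigl(1-\frac{4\beta^2}{3(1+2\beta^2)}\Bigr)\Sigma\le(1-3\lambda)\Sigma,
$$

where a prime denotes the next value.

Furthermore, $|U|\le\Sigma/2\le1$ and $\|w\|^2=2(A^2+B^2)/\beta^2+U^2\le\|w^\star\|^2+U^2$. The error is therefore at most $\Sigma/2+r_1/3$. After $T$ steps its expectation is at most $(1-3\lambda)^T+\frac13(2/3)^T\le2e^{-3\lambda T}$.

**Proof of (b).** If $w_2=0$, then with $x:=\beta w_1$,

$$
P(w)\ge\frac{x^2}6+\frac23(1-x)_+\ge\frac16\ge P(w^\star)+7\epsilon.
$$

It suffices to show that, with probability at least $1/6$, all iterates have $w_2=0$.

Condition on the first draw being example 1, an event of probability $1/3$. After this draw, $A=(1-\omega)/2$ and $B=U=0$. Stop the process when $B$ first exceeds $2/5$.

Put $\rho:=1-A-B$. While $B\le A$, the correction sets $w_2=0$, and

$$
r_1=\frac{\rho-\omega}{1-\omega},\qquad r_2=\rho-U,\qquad r_3=\rho+U.
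$$

Before the stopping time, the updates act as follows.

- Example 1 replaces $A$ by the average of $A$ and $1-\omega-B$, and so replaces $\rho$ by $(\rho+\omega)/2$. Hence $A$ stays in $[(1-\omega)/2,\,1-\omega]$ and $\alpha_1$ is never clipped. In particular, $B<A$ and $|\rho|\le1$.
- Example 2 moves $U$ toward $\rho$, and example 3 moves it toward $-\rho$, without overshooting. Hence $|U|\le1$. Each such step changes $\alpha_i$ by at most $|\rho|+|U|\le2$, so the upper clipping level is not reached. It changes $B$ and $\rho$ by at most $\beta^2(|\rho|+|U|)$.

Suppose that $U\ge0$; the other case is symmetric. Example 3 gives $|U'|\le|U|+|\rho|$. If the update for example 2 is not clipped, it gives $U'=(\rho+2\beta^2U)/(1+2\beta^2)$. If it is clipped at zero, then $U'=-\alpha_3$ lies between that value and zero. Either way, example 2 gives $|U'|\le|\rho|+2\beta^2|U|$.

Averaging over the three examples,

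$$
\begin{aligned}
\mathbb E|\rho'|&\le\tfrac56|\rho|+\tfrac16\omega+\tfrac23\beta^2(|\rho|+|U|),\\
\mathbb E|U'|&\le\tfrac23|\rho|+\tfrac23(1+\beta^2)|U|.
\end{aligned}
$$

Since $\beta^2\le0.003$, the potential $\Phi:=8|\rho|+|U|$ satisfies

$$
\mathbb E[\Phi']\le\tfrac{13}{14}\Phi+\tfrac43\omega.
$$

After the first draw, $\Phi\le4.01$. The expected sum of $\Phi$ over the first $T$ steps of the stopped process is therefore at most $57+19\omega T$.

Each step changes $B$ by at most $\frac23\beta^2\Phi=2\lambda\Phi$ in expected absolute value. The expected total change is thus at most

$$
2\lambda(57+19\omega T)\le\frac15.
$$

By Markov's inequality, $B$ stays at most $2/5$ for all $T$ steps with conditional probability at least $1/2$. On that event every iterate has $w_2=0$. ∎
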